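# Batch Optimization When Almost Every Rollout Can Fail: Round Complexity under One-Sided Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song et al. analyze Batch Hill-Climbing in a model where each round evaluates $P$ policies, up to $W$ of the rewards suffer unbounded negative errors, and the rest are accurate to $\Lambda$. We study the best possible algorithm in this model when the adversary chooses the failures after seeing the batch. Consider a smooth, strongly concave reward on $\mathbb R^d$ with a fixed condition number of at least 2, and let $S$ be the initial optimality gap divided by $\Lambda$. For $S\ge Cd^6$ and every $P>W$, we prove that halving the gap takes
$$\Theta\left(\min\left\{d,\ 1+\frac{d}{P-W}+\frac{\log\big(P/(P-W)\big)}{\log S}\right\}\right)$$
rounds. The formula also holds when $S\ge C\max\{d^{3/5},\sqrt d\,\ell^5\}$, where $\ell=\log(eP/(P-W))$, and the exponent 5 cannot be replaced by any number below $1/2$. The upper bound comes from a list-decoding theorem for linear regression with one-sided label errors. Our algorithm is optimal in rounds in these ranges, but takes exponential computation time.

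## I. Introduction

A rollout on a legged robot can end in a fall that has little to do with the policy being tested. Such accidents lower the measured reward. Song et al. [1] model them by allowing $W$ of the $P$ evaluations in each batch to have arbitrarily large negative errors. For $T$ rounds of Batch Hill-Climbing, they state a regret bound under the condition
$$P\ \ge\ W+e^{3sd\log(d)\sqrt T},$$
where $s$ is a confidence parameter.

This condition is additive: it constrains the number $P-W$ of clean evaluations and lets their fraction be arbitrarily small. The proof in [1] treats the failed indices as fixed before the perturbations are drawn. If failures can depend on the batch, it is unclear whether any additive condition is enough. The improving perturbations of a concave reward lie in a half-space, so an adversary who controls most of an isotropic batch can suppress them all.

We therefore ask: *how useful is a batch when an adversary decides which few evaluations survive?* Our contributions, for smooth strongly concave rewards on $\mathbb R^d$, are the following.

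1. **An algorithm for every $P>W$.** It converges linearly to an error of order $\Lambda\sqrt d\,\ell^5$, for a fixed condition number. If $S\ge Cd^6$, then $d$ clean evaluations per round halve the gap in $O(1)$ rounds, even among polynomially many failures.
2. **A lower bound for all algorithms.** It matches the time our algorithm takes to halve the gap, in the ranges of $S$ given in the abstract. For any fixed $P-W$ and $\Lambda>0$, a large enough $W$ forces $\Omega(d)$ rounds. Against this adversary, no condition on $P-W$ alone gives a dimension-free rate.
3. **A stronger lower bound at high noise.** If $P\ge16(P-W)^2$ and $S$ is below $\sqrt{d\log P}$ by a factor of order $\log(e(P-W))$, then $\Omega(d/\log\log P)$ rounds are necessary.

## II. Related Work

### A. Blackbox Optimization with Corrupted Evaluations

Batch Hill-Climbing derives from Gradientless Descent [2], and our noise model is taken from [1]. The closest algorithmic guarantee we know is that of Choromanski et al. [3]. Using LP decoding [4], they recover a gradient from $O(d)$ evaluations when up to about 23.9% have arbitrary errors.

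When errors of both signs are allowed, optimization is impossible for $W\ge\lceil P/2\rceil$, because the two halves of a batch can be answered from different functions. We concentrate on the range beyond this barrier, where the sign of the errors has to be used.

### B. Bounded Adversarial Noise

Singer and Vondrák [5] and Risteski and Li [6] study the accuracy attainable when all errors are bounded. Pasechnyuk-Vilensky et al. [7] treat smooth strongly convex functions on a ball. For a fixed condition number and polynomially many queries, they find the error scale $\Lambda\sqrt d$, up to a logarithmic factor. Loginov et al. [8] study rounds and admissible noise under higher smoothness.

Our hard functions use the familiar device of a hidden linear term that disappears far from the origin. What we add is the adversaries that exploit failed evaluations.

### C. List-Decodable Learning

List-decodable regression [9], [10] recovers a short list of candidates when only a fraction $\alpha$ of the data is clean. For unrestricted outliers, Diakonikolas et al. [11] show that a list of size $\mathrm{poly}(1/\alpha)$ with constant error requires inlier noise $O(\alpha\sqrt{\log(1/\alpha)})$. When the covariates are untouched and labels can only be lowered, our Theorem 3 tolerates bounded noise of order $1/\log^2(1/\alpha)$, from $O(d/\alpha)$ samples.

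Selecting from a list with a little trusted data is the semi-verified learning idea of [12]. List decoding has also been used in first-order optimization [13] and coded computing [14], and has been studied for one-sided binary errors [15].

Our Lemma 6 was suggested by Nazarov's bounds on Gaussian mass near the boundary of a convex set [16]. The proof of Theorem 5 borrows exponential shifts as used in [17], and the idea of limiting leaked information by mistake-bounded updates from [18].

## III. Preliminaries

### A. Problem Setup

As in [1], a differentiable function $f$ is *$(\mu,\rho)$-strongly concave* if
$$-\tfrac\rho2\|\theta'-\theta\|^2\le f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle\le-\tfrac\mu2\|\theta'-\theta\|^2 .$$
We require this on all of $\mathbb R^d$, whereas [1] uses a compact domain. Put $\kappa=\rho/\mu$ and $\mathrm{gap}(\theta)=\max f-f(\theta)$. We use two standard consequences: $\nabla f$ is $\rho$-Lipschitz, and $\|\nabla f\|^2\ge2\mu\cdot\mathrm{gap}$.

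In each *round*, an algorithm submits points $\theta_1,\dots,\theta_P$, with repetitions allowed. An adversary knows $f$, the history and the current batch, but not the algorithm's future random choices. It returns reports $Y_1,\dots,Y_P$ such that
$$Y_i\le f(\theta_i)+\Lambda\ \text{ for all } i,\qquad Y_i\ge f(\theta_i)-\Lambda\ \text{ for at least } P-W \text{ indices}.$$
Reports satisfying both inequalities are *clean*. We assume $\Lambda>0$ and $P>W\ge0$.

Let $T^*$ be the least number of rounds in which some randomized algorithm finds a point of gap at most $\Delta/2$ with probability at least $2/3$. This must hold for every $(\mu,\rho)$-strongly concave $f$ with $\mathrm{gap}(0)\le\Delta$ and for every adversary. The algorithm knows all parameters. We write
$$k=P-W,\qquad \ell=\log(eP/k),\qquad S=\Delta/\Lambda .$$
Logarithms are natural. Constants are positive and absolute unless a dependence on $\kappa$ is stated.

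### B. Trusted Evaluations

Submit one point $P$ times and keep the largest report. The result is within $\Lambda$ of the truth, and we call it a *trusted evaluation*. It costs a whole round, so a gradient estimate built from trusted evaluations takes order $d$ rounds.

## IV. Batch Optimization under One-Sided Corruption

### A. Overview

**Theorem 1 (Round complexity).** *Fix $\kappa\ge2$. There is a constant $C_\kappa$ such that, if $S\ge C_\kappa\max\{d^{3/5},\sqrt d\,\ell^5\}$ or $S\ge C_\kappa d^6$, then*
$$T^*=\Theta\left(\min\left\{d,\ 1+\frac dk+\frac{\ell}{\log S}\right\}\right).$$
*The implied constants depend only on $\kappa$.*

The term $1+d/k$ is the cost of working with $k$ evaluations per round and no failures. Hiding these evaluations among $W$ failures adds only order $\ell/\log S$ rounds. Table I gives examples.

| Failures $W$ per round | Rounds to halve the gap |
|---|---|
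| any fixed polynomial in $d$ | $\Theta(1)$ |
| about $e^{\sqrt d}$ | $\Theta(\sqrt d/\log d)$ |
| at least $d^d$ | $\Theta(d)$ |

*Table I. Theorem 1 for $P=W+d$, $S=d^7$ and large $d$.*

The upper bound follows from a convergence guarantee.

**Theorem 2 (Upper bound).** *Let $\mathrm{gap}(0)\le\Delta$, $0<\epsilon\le\Delta/2$ and $0<\gamma<1$, and put $q=\epsilon/(\kappa\Lambda\sqrt d)$. If $q\ge C\ell^5$, then iterating Algorithm 1 reaches gap at most $\epsilon$ with probability at least $1-\gamma$ in*
$$O\left(\kappa\left(1+\frac dk+\frac\ell{\log q}\right)\log\frac{\Delta}{\gamma\epsilon}\right)$$
*rounds. Under the weaker assumption $q\ge C$, trusted evaluations achieve the same in $O(\kappa d\log(\Delta/(\gamma\epsilon)))$ rounds.*

### B. Decoding Mechanism

After centering and rescaling, the reward at a Gaussian perturbation $g_i$ is approximately $\langle v,g_i\rangle$, where $v$ is a multiple of the gradient. Suppose that clean labels have error of order $\delta$.

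Agreement with many labels is weak evidence for a candidate $v$. The all-zero labels agree with every unit vector on a fraction of order $\delta$ of the indices, which may greatly exceed $k/P$. But the true vector also passes a second test: no label lies substantially above its prediction. For a well-spread population of candidates, a label that agrees with some of them exceeds the predictions of many more. This leaves few candidates that pass both tests.

**Theorem 3 (One-sided list decoding).** *Let $\ell\ge1$ be any real number and let $0<\delta\le c_0\ell^{-2}$. Let $K\ge40d$ and $K\le N\le e^\ell K$ be integers, and let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$. There is a decoder that maps $(g_i,z_i)_{i\le N}$ to a list of at most $M=(e^\ell/\delta)^{303}$ vectors and has the following property.*

*For each $v$ with $\|v\|\le1$, with probability at least $0.98$, the list contains a point within $2\delta^{1/10}$ of $v$, simultaneously for all $z\in\mathbb R^N$ satisfying*
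$$\#\{i:|z_i-\langle v,g_i\rangle|\le\tfrac\delta4\}\ge\tfrac{3K}2,\qquad \#\{i:z_i>\langle v,g_i\rangle+\tfrac\delta4\}\le\tfrac K2. \tag{1}$$

The list size does not depend on $d$. Trusted evaluations in $O(\log M/\log(1/\delta))$ random directions then identify a good candidate, which accounts for the last term in Theorem 1.

**Algorithm 1 (one iteration from $\theta$).** Set
$$\sigma^2=\frac{\Lambda}{\rho\ell\sqrt d},\quad \delta=200\sqrt{\frac\ell q},\quad \eta=\delta^{1/10},\quad R=\Big\lceil\frac{80d}k\Big\rceil,\quad J=\Big\lceil\frac{40\log(1000M)}{\log(1/\delta)}\Big\rceil .$$
All directions below are fresh standard Gaussian vectors.

1. **Calibrate.** Take trusted evaluations $Y^\pm$ at $\theta\pm\sigma g_0$. Put $\bar Y=(Y^++Y^-)/2$ and $A=|Y^+-Y^-|/2$. If $A=0$, end the iteration. The *label* of a later report $Y$ is $(Y-\bar Y)/A$.
2. **List.** In $R$ rounds, evaluate $N=RP$ points $\theta+\sigma g_i$. Apply the decoder to their labels with $K=\lfloor Rk/2\rfloor$.
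3. **Select.** Take trusted evaluations at $J$ points $\theta+\sigma g'_j$, with labels $z'_j$. Choose the list element $\hat u$ that satisfies $|\langle\hat u,g'_j\rangle-z'_j|\le11\eta$ for the most indices $j$.
4. **Climb.** Take trusted evaluations at $\theta$ and at $\theta'=\theta+A\hat u/(\rho\sigma)$. Move to $\theta'$ if its evaluation is larger by more than $2\Lambda$.

## V. Limits of Batch Optimization

We now ask whether a different algorithm could do better. The bounds in this section allow arbitrary adaptive batches, including the non-isotropic sampling proposed as future work in [1].

### A. Can the Number of Rounds Be Reduced?

**Theorem 4.** *If $\kappa\ge2$ and $S\ge2$, then $T^*\ge c\min\{d,\ 1+d/k+\ell/\log S\}$.*

For the last term, we place the optimum in a subspace of dimension about $\ell/\log S$. Every batch contains $k$ queries that are nearly identical within this subspace. The adversary spoils all the others, so the round reveals a single number.

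### B. Must the Tolerable Noise Depend on the Number of Failures?

By Theorem 2, $O(\kappa d)$ rounds suffice for every $W$ once $S\ge C\kappa\sqrt d$. A large parallel speedup, however, requires a ratio $S$ that grows with $W$.

**Theorem 5.** *Let $\kappa\ge2$, $P\ge16k^2$ and $\beta\ge1$. If $S\le c\sqrt{d\log P}/\beta$, then*
$$T^*\ge\frac{c\,d}{ke^{-\beta}+\log\log P}.$$
*In particular, if $S\le c\sqrt{d\log P}/\log(ek)$, then $T^*=\Omega(d/\log\log P)$.*

For example, take $k=d$, $P=d\lceil e^{\sqrt d}\rceil$ and $S=C'\sqrt d\,\ell^{s}$, with any constant $C'$ and any fixed $s\in[1/5,1/2)$. Then $S\ge C'd^{3/5}$, and the expression in Theorem 1 is $O(\sqrt d)$. For large $d$, Theorem 5 gives $T^*=\Omega(d/\log d)$. Hence the exponent 5 in Theorem 1 cannot be replaced by any number below $1/2$.

## VI. Conclusion

For a fixed condition number and sufficiently small bounded noise, we have determined how many rounds are needed to halve the gap for every $P>W$. In this range, $d$ clean evaluations per round can replace the exponential number required in [1], at the price of an unavoidable logarithmic dependence on the surviving fraction.

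Three questions remain. The best exponent of $\ell$ in Theorem 1 lies between $1/2$ and $5$. We do not claim that the dependence on $\kappa$ or $\log(\Delta/\epsilon)$ in Theorem 2 is optimal. Finally, our decoder enumerates an exponentially large net and has large constants, and we do not know whether a polynomial-time algorithm can attain the same round bound.

## Appendix

### A. Random Projections of a Spread Measure

In this subsection and the next, $\ell$ and $\delta$ are as in Theorem 3. Put
$$\eta=\delta^{1/10},\qquad\lambda=1/\eta,\qquad n=\lceil100(\ell+\log(1/\delta))\rceil .$$
For sufficiently small $c_0$,
$$\frac{30\delta n^{3/2}}\eta\le\frac1{8\lambda},\qquad 12\lambda n^2e^{-n/2}\le e^{-\ell},\qquad 6e^{1+\ell}\delta^{-2}e^{-n/32}\le\frac1{200}. \tag{2}$$
These follow, respectively, from $n\le202\delta^{-1/2}$, from $\lambda e^\ell\le e^{n/100}$, and from $e^{-n/32}\le e^{-3\ell}\delta^3$.

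Define
$$\tau(x)=\Big(1-\frac{|x|}{2\delta}\Big)_+,\qquad \varphi(x)=1+\lambda\tau(x)-\tfrac12\mathbf 1\{x<-\delta\}.$$
Then $\varphi\ge1/2$ everywhere, $\varphi\ge1$ on $[-\delta,\infty)$, and $\varphi\ge\lambda/2$ on $[-\delta,\delta]$.

Let $w$ be a finitely supported probability measure on $\mathbb R^d$. A point $u$ is *heavy* if $w\{u':\|u'-u\|<\eta/2\}>e^{-2n}$, and *light* otherwise. A set with pairwise distances at least $\eta$, called *$\eta$-separated*, contains at most $e^{2n}$ heavy points. A vector $g$ is *good for $w$* if
$$\sum_{u\text{ light}}w(u)\big(\varphi(\langle u,g\rangle-y)-1\big)\le e^{-\ell}\qquad\text{for every }y\in\mathbb R .$$

**Lemma 6.** *A standard Gaussian vector is good for $w$ with probability at least $1-e^{-n/2}$.*

*Proof.* Let $\nu$ be the image of the light part of $w$ under $u\mapsto\langle u,g\rangle$, and put $\hat\nu(\omega)=\int e^{i\omega t}d\nu(t)$. Let $\Omega=4\sqrt n/\eta$. Pairs of light points at distance less than $\eta/2$ have total product mass at most $e^{-2n}$. Hence, for $|\omega|>\Omega$,
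$$\mathbb E|\hat\nu(\omega)|^2=\sum_{u,u'\text{ light}}w(u)w(u')e^{-\omega^2\|u-u'\|^2/2}\le2e^{-2n}.$$

The triangle $\tau$ is the Fourier transform of a symmetric probability density $F$, the Fejér kernel. Thus
$$p(x):=\int\tau(t-x)\,d\nu(t)=\int F(\omega)\hat\nu(\omega)e^{-i\omega x}\,d\omega .$$
The variable $H=\int_{|\omega|>\Omega}F|\hat\nu|$ has mean at most $\sqrt2e^{-n}$. By Markov's inequality, $H\le\sqrt2e^{-n/2}$ with probability at least $1-e^{-n/2}$. We show that $g$ is good on this event.

Fix $y$, and let $I$ be the interval with right endpoint $y$ and length $n/(e^2\Omega)$. The contribution of $|\omega|\le\Omega$ to $p$ is a real function whose $n$th derivative is bounded by $\Omega^n$. Its Taylor polynomial $r$ of degree $n-1$ at $y$ approximates it on $I$ within $(\Omega|I|)^n/n!\le e^{-n}$. Therefore $|p-r|\le3e^{-n/2}$ on $I$.

Expanding $r$ in Legendre polynomials and applying Cauchy–Schwarz gives $\sup_Ir^2\le(n^2/|I|)\int_Ir^2$. Consequently $\sup_I|r|\le(n^2/|I|)\int_I|r|$. Since $p\ge0$ and $n^2/|I|\le30n^{3/2}/\eta$,
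$$p(y)\le6n^2e^{-n/2}+\frac{30n^{3/2}}\eta\int_Ip . \tag{3}$$

For every real $t$,
$$\int_I\tau(t-x)\,dx\le2\delta\,\mathbf 1\{t<y-\delta\}+4\delta\,\tau(t-y).$$
For $t\le y$, this follows from $\int\tau=2\delta$ and $\tau\ge1/2$ on $[-\delta,\delta]$. For $t>y$, the integrand is at most $\tau(t-y)$ and vanishes outside a subinterval of length $2\delta$.

Write $V=\nu((-\infty,y-\delta))$. Integrating against $\nu$ gives $\int_Ip\le2\delta V+4\delta p(y)$. By (2) and (3),
$$p(y)\le6n^2e^{-n/2}+\frac V{4\lambda}+\frac{p(y)}{2}.$$
Hence $\lambda p(y)-V/2\le12\lambda n^2e^{-n/2}\le e^{-\ell}$, which is the required inequality. ∎

### B. Proof of Theorem 3

Fix a $3\delta^2$-net $U$ of the unit ball with $|U|\le\delta^{-2d}$. Let $\Gamma=\delta\mathbb Z\cap[-1/\delta,1/\delta]$, so that $|\Gamma|\le3\delta^{-2}$.

For $y\in\Gamma^N$ and $u\in U$, call an index $i$ a *tie* if $|\langle u,g_i\rangle-y_i|\le\delta$, and a *violation* if $\langle u,g_i\rangle-y_i<-\delta$. Say that $u$ *fits* $y$ if it has at least $K$ ties and at most $K$ violations.

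**Lemma 7.** *With probability at least $0.99$, for every $y\in\Gamma^N$, every $\eta$-separated set of points of $U$ that fit $y$ has at most $M$ elements.*

*Proof.* We run a multiplicative-weights process on $U$. Since $y$ can depend on all the Gaussian vectors, some steps may be bad. We will order the indices so that the bad steps contain few of the ties.

*Step 1: the process.* A *schedule with $j$ blocks* is a sequence of $j$ disjoint nonempty subsets of $\{1,\dots,N\}$, each of size at most $K$, with a value $y_i\in\Gamma$ for each index used. Process the blocks in order, and the indices within each block in increasing order.

Initially every $u\in U$ has weight 1. At index $i$, let $w$ be the current weights normalized to sum to 1.

- If $g_i$ is not good for $w$, call the step *bad* and change nothing.
- Otherwise, multiply the weight of each light $u$ by $\varphi(\langle u,g_i\rangle-y_i)$.

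Each step multiplies the total weight by at most $1+e^{-\ell}$. Since $N\le e^\ell K$ and $K\ge40d$, the total weight never exceeds
$$e^K|U|\le e^K\lambda^{20d}\le e^K\lambda^{K/2}. \tag{4}$$

*Step 2: every schedule has few bad steps.* In a fixed schedule, $g_i$ is independent of the earlier steps. By Lemma 6, the probability of at least $jK/16$ bad steps is at most $(2e^{-n/32})^{jK}$.

There are at most $(eN/K)^K$ subsets of size at most $K$, and hence at most $(3e^{1+\ell}\delta^{-2})^{jK}$ schedules with $j$ blocks. By (2) and a union bound, with probability at least $1-\sum_{j\ge1}200^{-jK}\ge0.99$,
$$\text{for all } j,\text{ every schedule with } j \text{ blocks has at most } jK/16 \text{ bad steps.} \tag{5}$$
Assume (5) from now on.

*Step 3: choosing the order.* Suppose that $L\subseteq U$ is an $\eta$-separated set of points fitting $y$, with $|L|>M$. Note that $M\ge e^{3n}\ge8e^{2n+\ell}$. Mark exactly $K$ ties for each $u\in L$. Let $t_i$ be the fraction of $L$ for which $i$ is marked, so that $\sum_it_i=K$.

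Sort all $N$ indices by decreasing $t_i$ and cut them into blocks of size $K$, the last possibly shorter. Together with $y$, this defines a schedule. Let $t^{(j)}$ be the largest $t_i$ in block $j$, and let $b_j$ be the number of bad steps in that block.

We have $t^{(1)}\le1$, and $Kt^{(j+1)}$ is at most the sum of the $t_i$ in block $j$. Hence $\sum_jt^{(j)}\le2$. The first $j$ blocks also form a schedule, so (5) gives $b_1+\dots+b_j\le jK/16$. Since $t^{(j)}$ is nonincreasing, summation by parts gives
$$\sum_{i\text{ bad}}t_i\le\sum_jb_jt^{(j)}\le\frac K{16}\sum_jt^{(j)}\le\frac K8 .$$

*Step 4: one point gains too much weight.* On average over $u\in L$, at most $K/8$ marked ties fall on bad steps. The average number of steps at which $u$ is heavy is at most $Ne^{2n}/|L|\le K/8$. So some $u\in L$ has at least $3K/4$ ties at which its weight is updated. It has at most $K$ violations, and its final weight is therefore at least $(\lambda/2)^{3K/4}2^{-K}$. For small $c_0$, $\lambda$ is large enough that this contradicts (4). ∎

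*The decoder.* Round each $z_i$ to the nearest $y_i\in\Gamma$, choosing the lower one if two are nearest. Output a maximal $\eta$-separated set of points that fit $y$. If this set is empty or has more than $M$ elements, output $\{0\}$ instead.

Fix $u^*\in U$ within $3\delta^2$ of $v$. Call $i$ *typical* if $|\langle v-u^*,g_i\rangle|\le\delta/4$ and $|\langle v,g_i\rangle|\le1/(2\delta)$. An index is atypical with probability at most $4e^{-1/(288\delta^2)}\le e^{-\ell}/200$. By Markov's inequality, with probability at least $0.99$ there are at most $K/2$ atypical indices.

Let $i$ be typical. Rounding is monotone, and it moves the points $\langle u^*,g_i\rangle\pm\delta/2$ by at most $\delta/2$. So $i$ is not a violation for $u^*$ if $z_i\le\langle v,g_i\rangle+\delta/4$, and it is a tie if $|z_i-\langle v,g_i\rangle|\le\delta/4$.

By (1), $u^*$ fits $y$. On the event of Lemma 7, maximality gives a list element within $\eta$ of $u^*$, and hence within $2\eta$ of $v$. ∎

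### C. Proof of Theorem 2

Take $C$ large. The assumption $q\ge C\ell^5$ gives $\delta\le c_0\ell^{-2}$ and $\log(1/\delta)\ge\frac13\log q$. Also $K\ge40d$ and $K\ge0.49Rk$, so $K\le N\le e^\ell K$. Thus Theorem 3 applies, and an iteration takes at most
$$4+R+J=O(1+d/k+\ell/\log q)$$
rounds.

The test in Step 4 never accepts a worse point. We show that if $\mathrm{gap}(\theta)>\epsilon$, an iteration multiplies the gap by at most $1-1/(2\kappa)$ with probability at least $1/6$. Write $G=\nabla f(\theta)$. Then
$$\sigma\|G\|\ge\sigma\sqrt{2\mu\epsilon}=\Lambda\sqrt{2q/\ell}. \tag{6}$$

*Curvature.* Put $h(g)=f(\theta+\sigma g)-\sigma\langle G,g\rangle$, so that $\|\nabla h(g)\|\le\rho\sigma^2\|g\|$. For a continuously differentiable function of a standard Gaussian vector, the Maurey–Pisier inequality [19] states that
$$\mathbb Ee^{s(h-\mathbb Eh)}\le\mathbb Ee^{\pi^2s^2\|\nabla h\|^2/8}.$$
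For $s=\pm1/(3\rho\sigma^2\sqrt d)=\pm\ell/(3\Lambda)$, the right side is at most
$$\mathbb Ee^{\|g\|^2/(4d)}=(1-\tfrac1{2d})^{-d/2}\le\sqrt2 .$$
Call $g$ *regular* if $|h(g)-\mathbb Eh|\le30\Lambda$. Markov's inequality shows that $g$ is irregular with probability at most $3e^{-10\ell}$.

*Step 1.* A standard normal variable has absolute value in $[1.1,1.9]$ with probability greater than $0.21$. So with probability at least $1/5$, both $\pm g_0$ are regular and $|\langle G,g_0\rangle|/\|G\|\in[1.1,1.9]$. In that case
$$|\bar Y-\mathbb Eh|\le31\Lambda,\qquad\big|A-\sigma|\langle G,g_0\rangle|\big|\le31\Lambda .$$
By (6), $31\Lambda\le0.1\sigma\|G\|$, so $v=\sigma G/A$ has norm in $[1/2,1]$. Condition on such an outcome of Step 1, which fixes $v$.

By (6) again, $62\Lambda/A\le\delta/4$. For regular $g$, every label at $\theta+\sigma g$ is therefore at most $\langle v,g\rangle+\delta/4$. The label of a clean or trusted report is within $\delta/4$ of $\langle v,g\rangle$.

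*Step 2.* At least $2K$ reports are clean. By Markov's inequality, more than $K/2$ directions are irregular with probability at most $6e^{-9}<0.001$. Otherwise (1) holds. So with probability at least $0.979$, the list contains a point $u^\circ$ within $2\eta$ of $v$. Condition on such a list.

*Step 3.* Call $j$ *reliable* if $g'_j$ is regular and $|\langle u^\circ-v,g'_j\rangle|\le10\eta$. Each $j$ is unreliable with probability less than $0.001$. With probability at least $0.996$, at least $3J/4$ indices are reliable.

Since $\delta/4\le\eta$, the point $u^\circ$ passes the test at every reliable index. Hence $\hat u$ passes at least $3J/4$ tests, of which at least $J/2$ are at reliable indices. At these indices, $|\langle\hat u-v,g'_j\rangle|\le12\eta$.

For a fixed $u$ with $\|u-v\|>1/8$, the inequality $|\langle u-v,g'_j\rangle|\le12\eta$ has probability at most $100\eta$. The probability that some such list element satisfies it for at least $J/2$ indices is at most
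$$M2^J(100\eta)^{J/2}\le M\delta^{J/40}\le0.001 .$$
Altogether, $\|\hat u-v\|\le1/8\le\|v\|/4$ with probability at least $\frac15\cdot0.97>\frac16$.

*Step 4.* On this event, $\hat G=A\hat u/\sigma$ satisfies $\|\hat G-G\|\le\|G\|/4$. Hence
$$f(\theta')-f(\theta)\ge\frac{\|G\|^2-\|\hat G-G\|^2}{2\rho}\ge\frac{15\,\mathrm{gap}(\theta)}{16\kappa}>4\Lambda,$$
and the move is accepted. This proves the claim about one iteration.

After $t$ iterations, it follows that
$$\mathbb E\big[\mathrm{gap}\cdot\mathbf 1\{\mathrm{gap}>\epsilon\}\big]\le\big(1-\tfrac1{12\kappa}\big)^t\Delta .$$
Markov's inequality with $t=\lceil12\kappa\log(\Delta/(\gamma\epsilon))\rceil$ gives the first assertion. Trusted evaluations simulate the model with $P=1$ and $W=0$, in which $k=\ell=1$. This gives the second. ∎

### D. The Hard Functions and the Proof of Theorem 4

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[4,\infty)$. Put $\chi(x)=\psi(\|x\|^2/D^2)x$, so that $\|\chi\|\le2D$. With $\xi=x/D$, the Hessian of $\langle v,\chi(x)\rangle$ is
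$$D^{-1}\big[2\psi'\,(v\xi^\top+\xi v^\top)+\langle v,\xi\rangle(2\psi' I+4\psi''\xi\xi^\top)\big],$$
where the derivatives are evaluated at $\|\xi\|^2$. It vanishes for $\|\xi\|>2$. Choose an absolute constant $D\ge3$ so that its operator norm is at most $1/3$ whenever $\|v\|\le1$. For such $v$, define
$$f_v(\theta)=2\Delta\Big(\langle v,\chi(x)\rangle-\tfrac12\|x\|^2\Big),\qquad x=\theta\sqrt{\frac{3\mu}{4\Delta}} .$$

The Hessian of $f_v$ in $\theta$ has eigenvalues in $[-2\mu,-\mu]$, so $f_v$ is admissible when $\kappa\ge2$. Its maximum is at $x=v$. The gap equals $\Delta\|x-v\|^2$ for $\|x\|\le D$, and it is at least $\frac23\Delta\|x-v\|^2>\Delta$ elsewhere. Thus $\mathrm{gap}(0)\le\Delta$, and a successful output must satisfy
$$\|x-v\|^2\le1/2. \tag{7}$$
No point satisfies (7) for two opposite unit vectors $v$, so $T^*\ge1$.

Remove the known quadratic term and divide by $\Lambda$. A query then becomes a known vector $a=2S\chi(x)$ with true value $\langle v,a\rangle$, where
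$$\|a\|\le Z:=4DS .$$
In these units, all errors must be at most 1, and at least $k$ errors per round must be at least $-1$. The value $-Z$ is always an admissible failed report.

**Lemma 8.** *For $m$ larger than an absolute constant, no algorithm making at most $m/10$ adaptive exact linear measurements achieves (7) with probability $2/3$ for every $v$ in the unit ball of $\mathbb R^m$.*

*Proof.* Draw $v\sim\mathcal N(0,0.9I/m)$. Then $\|v\|\le1$ with probability tending to 1. Given the algorithm's randomness and measurements, the component of $v$ orthogonal to the measurement vectors is still a centered Gaussian, with variance $0.9/m$ in each of at least $0.9m$ dimensions. Among balls of a given radius, the centered one has the greatest Gaussian mass. So (7) has probability at most $\Pr[0.9X\le m/2]$, where $X$ is chi-squared with $\lceil0.9m\rceil$ degrees of freedom. This tends to 0. ∎

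*Proof of Theorem 4.* First let the adversary answer the first $k$ queries of each round exactly and report $-Z$ for the rest. Lemma 8 and $T^*\ge1$ give $T^*\ge cd/k$.

Next put
$$m=\min\left\{d,\ \left\lfloor\frac{\log(P/k)}{\log(1+2Z)}\right\rfloor\right\},$$
and restrict $v$ to a fixed $m$-dimensional subspace. The ball of radius $Z$ in this subspace can be covered by at most $(1+2Z)^m\le P/k$ unit balls. Fix such a cover.

In any round, some ball of the cover contains the projections of at least $k$ queries. Take the first such ball, and let $a^\circ$ be its center. The adversary reports $\langle v,a^\circ\rangle$ for those queries and $-Z$ for all the others. These reports are admissible, and they are determined by one linear measurement of $v$. Lemma 8 and $T^*\ge1$ give $T^*\ge cm$.

Since $S\ge2$, we have $\log(1+2Z)=O(\log S)$. The bound $T^*\ge c\max\{1,d/k,m\}$ now implies the theorem. ∎

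### E. Proof of Theorem 5

Use the same functions, with $v$ uniform on the unit sphere, and consider a successful algorithm with $T$ rounds. We construct a randomized adversary whose reports depend on $v$ only through a short record. Put
$$t_0=\tfrac18\log P,\qquad B=t_0/\beta .$$

*Step 1: centering the batch.* The adversary maintains a vector $\bar v$, initially 0. Given queries $a_1,\dots,a_P$, it repeats the following update as long as some $i$ has $|\langle v-\bar v,a_i\rangle|>B$:
$$\bar v\leftarrow\bar v+\operatorname{sign}(\langle v-\bar v,a_i\rangle)\,Ba_i/Z^2 .$$
Each update lowers $\|v-\bar v\|^2$ by at least $B^2/Z^2$. The entire run therefore has at most $m=\lfloor Z^2/B^2\rfloor$ updates. The hypothesis on $S$ gives $m\le1024D^2c^2d/\log P$, so for small $c$,
$$m\log(4P)\le d/8 . \tag{8}$$
After the updates, the residuals $X_i=\langle v-\bar v,a_i\rangle$ satisfy $|\beta X_i|\le t_0$.

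*Step 2: finding nearly equal errors.* A *trial* draws independent unit exponential variables $E_1,\dots,E_P$. Put $V_i=E_i-\beta X_i$, with order statistics $V_{(1)}\ge V_{(2)}\ge\cdots$. The trial *succeeds* if
$$t_0<V_{(k)}\le t_0+\log(4P)\qquad\text{and}\qquad V_{(1)}-V_{(k)}\le\beta .$$

Each $V_i$ exceeds $t_0$ independently with probability at least $e^{-2t_0}=P^{-1/4}$. The expected number of such indices is at least $P^{3/4}\ge8k$. By Chebyshev's inequality, $V_{(k)}>t_0$ with probability at least $3/4$. Also $\max_iE_i\le\log(4P)$ with probability at least $3/4$. Hence the first condition holds with probability at least $1/2$.

Now condition on the set of the $k-1$ indices with the largest values and on the values at all other indices, with the first condition satisfied. Every starting point $-\beta X_i$ lies below $V_{(k)}$. By memorylessness, the $k-1$ excesses over $V_{(k)}$ are independent unit exponentials. A trial therefore succeeds with probability at least
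$$\tfrac12(1-e^{-\beta})^{k-1}\ge p_0:=\tfrac12\exp(-2ke^{-\beta}).$$

The adversary runs trials until one succeeds. It then sets $j=\lceil V_{(k)}/\beta\rceil$ and reports
$$\langle\bar v,a_i\rangle+E_i/\beta-j,\qquad i=1,\dots,P .$$
The error of report $i$ is $V_i/\beta-j$. All these errors are at most 1, and the $k$ largest exceed $-1$, so the reports are admissible. Moreover $1\le j\le3\log P$.

*Step 3: counting records.* Draw the algorithm's randomness and the exponentials for all possible trials in advance, independently of $v$. Given these, the whole interaction is determined by a record consisting of:

- the index, sign and round of each update;
- the number of trials in each round;
- the integer $j$ in each round.

By Markov's inequality, the total number of trials is at most $10T/p_0$ with probability at least $0.9$. The number of records within this limit is at most
$$2^{m+T}(2P)^m\binom{\lfloor10T/p_0\rfloor}{T}(3\log P)^T\le(4P)^m\left(\frac{60e\log P}{p_0}\right)^T .$$

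Each record determines one output $x$. For a unit vector $v$, condition (7) implies $x\ne0$ and $\langle x/\|x\|,v\rangle\ge1/\sqrt2$. This spherical cap has measure at most $e^{-d/4}$ [20]. By (8),
$$\frac23\le0.1+e^{-d/8}\left(\frac{60e\log P}{p_0}\right)^T .$$
Taking logarithms gives
$$T\big(2ke^{-\beta}+\log(120e\log P)\big)\ge d/8-1 .$$
Since $\log\log P>1$, this proves the theorem for $d\ge16$. For smaller $d$, it follows from $T^*\ge1$. ∎

### F. Proof of Theorem 1

The lower bound is Theorem 4. For the upper bound, apply Theorem 2 with $\epsilon=\Delta/2$ and $\gamma=1/3$, so that $q=S/(2\kappa\sqrt d)$.

Under either hypothesis, $\sqrt d\le S^{5/6}$, and hence $q\ge S^{1/7}$ when $C_\kappa$ is large. The second assertion of Theorem 2 gives $T^*=O(\kappa d)$. If also $q\ge C\ell^5$, the first assertion gives
$$T^*=O\big(\kappa(1+d/k+\ell/\log S)\big).$$
This settles the first hypothesis.

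Now suppose that $S\ge C_\kappa d^6$. If $\ell\ge d\log S$, the minimum in the theorem equals $d$, and the bound $O(\kappa d)$ suffices. Otherwise,
$$\sqrt d\,\ell^5\le d^{11/2}\log^5S\le S^{11/12}\log^5S .$$
For large $C_\kappa$ this gives $q\ge C\ell^5$, so both upper bounds apply. ∎
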